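# On the Capacity of Sparse Regression LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regression LDPC (SR-LDPC) codes place a non-binary LDPC code in front of a Gaussian design matrix. They are decoded by approximate message passing (AMP) with a belief propagation (BP) denoiser. This article determines the largest rate that the architecture supports, for every field size $q$ that is a power of two, every load, and every noise level. The answer is an explicit one-dimensional integral. Below it, bounded-degree LDPC codes with the BP denoiser communicate reliably. Above it, AMP fails for every linear outer code and all denoisers that satisfy standard Lipschitz conditions. The converse rests on a new inequality: under $q$-ary orthogonal signaling, the ratio of the minimum mean square error of any linear code to that of uncoded transmission is nonincreasing in the SNR. Linearity is essential, since nonlinear outer codes can exceed the limit. The formula also shows that SR-LDPC codes approach Shannon capacity with a flat, uncoupled inner code, and that the largest outer rate at which they can do so is $\log(1+\mathsf{snr})/\mathsf{snr}$.

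## I. Introduction and Background

Sparse regression codes (SPARCs) form codewords by adding a few columns of a random matrix. With efficient decoders they achieve the capacity of the additive white Gaussian noise (AWGN) channel, provided that the matrix is shaped by a power allocation or by spatial coupling [1]–[4]. Without such shaping, AMP stalls strictly below capacity.

An outer code offers another way to keep AMP moving. Building on work in unsourced random access [5], Ebert, Chamberland, and Narayanan [6] let the symbols of an LDPC codeword over $\mathbb F_q$ select the columns, and they run BP inside the AMP denoiser. Their simulations show a steep waterfall and a clear gain over earlier concatenated SPARCs. They leave the optimization of the outer code as a direction for future work. Later articles track AMP-BP decoding for given codes through state evolution [7], [8]. This leaves open how well the best outer code can do.

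The closest answer is the curve-matching theory of Liang *et al.* [9] and Liu *et al.* [10]. It uses the fact that the rate of a code is proportional to the area under its minimum mean square error (MMSE) curve [11], [12]. This curve must lie below both the uncoded curve and the transfer curve of AMP, which bounds the rate. The bound is attained if state evolution holds and some code follows the lower of the two curves. To apply this theory to SR-LDPC codes, one must know which MMSE curves a linear code can have.

This article supplies that missing constraint and derives a coding theorem with a matching converse. We show that the ratio of coded to uncoded MMSE is nonincreasing for every linear code over $\mathbb F_q$. It follows that no linear outer code improves on time sharing among codes with different thresholds. We then realize the optimal time sharing with LDPC codes and the denoiser of [6].

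The ratio in question is the generalized EXIT function of Méasson *et al.*, who state its monotonicity for binary linear codes [13, Lemma 7]. We claim no novelty for the inequality at $q=2$, although our proof is independent and covers that case. We know of no earlier result for $q>2$, the regime in which SR-LDPC codes operate. Gaussian functional inequalities were applied to decoding errors in [14], and time sharing was recently shown to be optimal for linear lossy compression of binary sources [15].

Our construction also needs non-binary LDPC codes that approach capacity under BP. The binary case is treated in [16], [17]. Lyu and He [18] prove threshold saturation over $\mathbb F_q$ but leave the large-degree limit to future work, so we prove the statement that we need.

## II. System Model

Throughout, $q$ is a power of two, logarithms are natural, and rates are in nats per channel use.

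### A. Encoding

The message selects a uniformly distributed word $\mathbf v$ of an outer code $\mathcal C\subseteq\mathbb F_q^L$. Stacking the basis vectors $\mathbf e_{v_1},\dots,\mathbf e_{v_L}\in\mathbb R^q$ gives a vector $\mathbf s\in\mathbb R^{qL}$, which we identify with $\mathbf v$. The receiver observes
$$\mathbf y=\mathbf A\mathbf s+\mathbf z ,$$
where $\mathbf A\in\mathbb R^{n\times qL}$ has independent $\mathcal N(0,1/n)$ entries and $\mathbf z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. The rate is $n^{-1}\log|\mathcal C|$. We fix $q$ and $\sigma>0$, and let $L,n\to\infty$ with $L/n\to\beta$. We call $\beta>0$ the *load*. Probabilities include the randomness of $\mathbf A$.

### B. Decoding

Starting from $\mathbf s^{(0)}=\mathbf 0$ and $\mathbf z^{(0)}=\mathbf y$, AMP computes
$$
\begin{aligned}
\mathbf r^{(t)}&=\mathbf A^{\mathrm T}\mathbf z^{(t)}+\mathbf s^{(t)},\qquad
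\mathbf s^{(t+1)}=\boldsymbol\eta_t(\mathbf r^{(t)}),\\
\mathbf z^{(t+1)}&=\mathbf y-\mathbf A\mathbf s^{(t+1)}+\frac{\mathbf z^{(t)}}{n}\operatorname{div}\boldsymbol\eta_t(\mathbf r^{(t)}).
\end{aligned}
$$
Neither the code nor the denoisers $\boldsymbol\eta_t$ depend on $\mathbf A$.

**Condition 1.** For each $t$ there is a constant $K$, independent of $L$, such that $\boldsymbol\eta_t$ is $K$-Lipschitz, $\|\boldsymbol\eta_t(\mathbf 0)\|\le K\sqrt L$, and $\operatorname{div}\boldsymbol\eta_t$ is $K\sqrt L$-Lipschitz.

Let $\boldsymbol\zeta$ denote a standard Gaussian vector. For each codeword, state evolution is the recursion with $D_0(\mathbf s)=1$ and
$$
\tau_t^2=\sigma^2+\beta D_t(\mathbf s),\qquad
D_{t+1}(\mathbf s)=\tfrac1L\,\mathbb E\|\boldsymbol\eta_t(\mathbf s+\tau_t\boldsymbol\zeta)-\mathbf s\|^2 .
$$

**Lemma 2 (State Evolution [19]).** *Under Condition 1, for each fixed $t$, the difference $L^{-1}\|\mathbf s^{(t)}-\mathbf s\|^2-D_t(\mathbf s)$ tends to zero in probability, uniformly over codewords.*

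This is [19, Theorem 1 and Corollary 2], specialized as in Section 7 of that article. Those statements also assume that certain normalized Gaussian expectations of inner products converge. Under Condition 1, these expectations are locally bounded and equicontinuous in the Gaussian covariance. Every sequence of codewords therefore has a subsequence along which they converge, which gives the uniform version above.

### C. The Limiting Rate

Let $\mathbf S$ be uniform on $\mathcal C$, and let $\mathbf R=\mathbf S+\gamma^{-1/2}\boldsymbol\zeta$ be an observation at effective SNR $\gamma$. Write
$$M_{\mathcal C}(\gamma)=\tfrac1L\,\mathbb E\|\mathbf S-\mathbb E[\mathbf S|\mathbf R]\|^2 .$$
The I-MMSE relation [11] gives
$$
\frac1L I(\mathbf S;\mathbf R)=\frac12\int_0^\gamma M_{\mathcal C},\qquad
\frac1L\log|\mathcal C|=\frac12\int_0^\infty M_{\mathcal C}. \tag{1}
$$
Let $m(\gamma)$ be the MMSE of one uncoded section, and let $I(\gamma)=\frac12\int_0^\gamma m$ be its mutual information. The uncoded estimator has the same risk on every input, so $M_{\mathcal C}\le m$ for every code.

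Put $\Gamma=1/\sigma^2$. For $0<\gamma\le\Gamma$, define
$$
\phi(\gamma)=\frac1\beta\Big(\frac1\gamma-\sigma^2\Big),\qquad
G(\gamma)=\min\Big\{1,\ \min_{0<u\le\gamma}\frac{\phi(u)}{m(u)}\Big\}.
$$
Thus $\phi(\gamma)$ is the error per section at which AMP produces effective SNR $\gamma$. The function $G$ is continuous and nonincreasing, with $G(\Gamma)=0$. Set
$$
R^\star=\frac\beta2\int_0^\Gamma m(\gamma)\,G(\gamma)\,d\gamma . \tag{2}
$$

**Theorem 3 (Capacity of SR-LDPC Codes).**

1. *For every $R<R^\star$ and $\delta>0$, there are $\mathbb F_q$-linear LDPC codes with bounded degrees and rate at least $R$ that have the following property. After a fixed number $T$ of AMP iterations with a sub-girth BP denoiser,*
$$\Pr\big(\|\mathbf s^{(T)}-\mathbf s\|^2\le\delta L\big)\to1 .$$
*A linear-time hard-decision stage then recovers the message with probability tending to one.*

2. *For every $R>R^\star$, there is $\delta>0$ that has the following property. For all linear outer codes of rate at least $R$, all denoisers satisfying Condition 1, and every fixed $T$,*
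$$\Pr\big(\|\mathbf s^{(T)}-\mathbf s\|^2\le\delta L\big)\to0 .$$

We first establish the inequality behind the converse, and then prove the theorem in Section IV.

## III. Bounding the MMSE of a Linear Code

### A. A Single Section

Let a symbol $V$ have a strictly positive prior $\mathbf p$, and observe $\mathbf Y=\gamma\mathbf e_V+\sqrt\gamma\,\boldsymbol\zeta$. The posterior is $\pi_g\propto p_ge^{Y_g}$. Its covariance matrix is $\boldsymbol\Sigma=\operatorname{diag}(\boldsymbol\pi)-\boldsymbol\pi\boldsymbol\pi^{\mathrm T}$, and the MMSE is $\mathbb E_{\mathbf p}[1-\|\boldsymbol\pi\|^2]$. The argument revolves around the functional
$$
Q(\boldsymbol\pi)=\sum_{g\ne h}\pi_g^2\pi_h\Big(\gamma+\log\frac{\pi_g}{\pi_h}\Big).
$$

**Proposition 4.** *For every $\gamma>0$, the uniform prior minimizes the ratio*
$$\mathbb E_{\mathbf p}Q(\boldsymbol\pi)\big/\mathbb E_{\mathbf p}[1-\|\boldsymbol\pi\|^2].$$

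This is the main technical step, and its proof occupies Appendix A. The next identity relates $Q$ to the slope of the MMSE.

**Lemma 5.** *For every prior,*
$$
2\gamma\,\mathbb E_{\mathbf p}\|\boldsymbol\Sigma\|_F^2=\mathbb E_{\mathbf p}\sum_{g\neq h}\pi_g^2\pi_h(\gamma+Y_g-Y_h). \tag{3}
$$

*Proof.* Write $P_k=\sum_g\pi_g^k$, and regard $\Phi=P_2/2$ as a function of $\mathbf Y$. Then $\nabla\Phi=\boldsymbol\Sigma\boldsymbol\pi$, and
$$
\mathbf Y\cdot\nabla\Phi=\sum_{g\ne h}\pi_g^2\pi_h(Y_g-Y_h),\quad
\boldsymbol\pi\cdot\nabla\Phi=P_3-P_2^2,\quad
\Delta\Phi=P_2-4P_3+3P_2^2 .
$$
Gaussian integration by parts and $\mathbb E[\mathbf e_V|\mathbf Y]=\boldsymbol\pi$ give
$$\mathbb E[\mathbf Y\cdot\nabla\Phi]=\gamma\,\mathbb E[\boldsymbol\pi\cdot\nabla\Phi+\Delta\Phi].$$
Since $\sum_{g\ne h}\pi_g^2\pi_h=P_2-P_3$, the right side of (3) equals $2\gamma\,\mathbb E[P_2-2P_3+P_2^2]$. This is the left side. ∎

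### B. Adding the Code

**Theorem 6.** *For every linear code $\mathcal C\subseteq\mathbb F_q^L$, the ratio $M_{\mathcal C}(\gamma)/m(\gamma)$ is nonincreasing in $\gamma$. The same holds for the MMSE of each individual section.*

*Proof.* Fix a section $\ell$, and let $M_\ell$ be its MMSE. If $V_\ell$ is identically zero, there is nothing to prove. Otherwise $V_\ell$ is uniform. Let $\boldsymbol\pi$ be its posterior given $\mathbf R$, and let $\mathbf p$ be its posterior given the observations of the other sections. Conditionally on those observations, section $\ell$ follows the model of Section III-A with prior $\mathbf p$.

Realize $\gamma\mathbf R$ as $\gamma\mathbf S$ plus a Brownian motion at time $\gamma$. Then $\boldsymbol\pi$ is a martingale with diffusion matrix $\operatorname{Cov}(\mathbf S_\ell,\mathbf S|\mathbf R)$. The Itô isometry gives the standard formula
$$-M_\ell'=\sum_j\mathbb E\|\operatorname{Cov}(\mathbf S_\ell,\mathbf S_j|\mathbf R)\|_F^2 .$$
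Moreover, $\partial\boldsymbol\pi/\partial\boldsymbol\zeta_j=\sqrt\gamma\operatorname{Cov}(\mathbf S_\ell,\mathbf S_j|\mathbf R)$. Writing $\nabla_{\rm ext}$ for the gradient in the noise outside section $\ell$, we obtain
$$
-2\gamma M_\ell'=2\gamma\,\mathbb E\|\boldsymbol\Sigma\|_F^2+2\sum_g\mathbb E\|\nabla_{\rm ext}\pi_g\|^2 . \tag{4}
$$

Linearity enters in the bound on the second term. Suppose that two codewords agree in position $\ell$. Translation by their difference permutes the coordinates within each section. It maps one observation law to the other and leaves $\mathbf p$ unchanged. Hence the law of $\mathbf p$ given $\mathbf V=\mathbf v$ depends only on $v_\ell$. Since $p_g/p_h$ is a likelihood ratio,
$$\mathbb E\big[p_g/p_{v_\ell}\,\big|\,\mathbf V=\mathbf v\big]=1\qquad\text{for every }\mathbf v\in\mathcal C .$$

The Gaussian logarithmic Sobolev inequality [20], combined with the variational formula for entropy, states that
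$$2\,\mathbb E\|\nabla f\|^2\ge\mathbb E[f^2H]\qquad\text{whenever }\mathbb Ee^H\le1 .$$
Apply it conditionally on $(\mathbf V,\boldsymbol\zeta_\ell)$, with $f=\pi_g$ and $H=\log(p_g/p_{V_\ell})$. Averaging and summing over $g$ yields
$$
2\sum_g\mathbb E\|\nabla_{\rm ext}\pi_g\|^2\ \ge\ \mathbb E\sum_g\pi_g^2\log\frac{p_g}{p_{V_\ell}}
=\mathbb E\sum_{g\ne h}\pi_g^2\pi_h\log\frac{p_g}{p_h}. \tag{5}
$$

Now $\log(\pi_g/\pi_h)=Y_g-Y_h+\log(p_g/p_h)$, so (3)–(5) give
$$-2\gamma M_\ell'\ge\mathbb E\,Q(\boldsymbol\pi).$$
For an uncoded section this is an equality. The minimum in Proposition 4 is therefore $-2\gamma m'/m$. Applying that proposition conditionally on $\mathbf p$, we get $-M_\ell'\ge(-m'/m)M_\ell$. Thus $(M_\ell/m)'\le0$, and averaging over $\ell$ completes the proof. ∎

**Remark 7.** Theorem 6 depends on the geometry of orthogonal signals. Consider instead a four-point constellation made of two widely separated pairs. The ratio for the length-two repetition code is $m(2\gamma)/m(\gamma)$. It drops while the pair is being identified, and it returns close to one before the points within a pair can be told apart.

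## IV. Capacity Results

### A. The Converse

*Proof of Theorem 3, part 2.* Suppose that, along a subsequence, the probability in question stays bounded away from zero. By Lemma 2, a constant fraction of the codewords satisfy $D_T(\mathbf s)\le2\delta$.

The vectors $(D_1(\mathbf s),\dots,D_T(\mathbf s))$ lie in a bounded set. Divide this set into cubes of side $1/L$, and keep the cube that contains the most such codewords. This gives a subcode $\mathcal C'$ with $\log(|\mathcal C|/|\mathcal C'|)=O(\log L)$. Along a further subsequence, $D_t(\mathbf s)\to D_t$ uniformly on $\mathcal C'$, with $D_T\le2\delta$.

Put $\gamma_t=1/(\sigma^2+\beta D_t)$ and $\Gamma_\delta=1/(\sigma^2+2\beta\delta)$, so that $\Gamma_\delta\le\gamma_T$. Since $\boldsymbol\eta_t$ is Lipschitz and cannot outperform the conditional mean,
$$\limsup M_{\mathcal C'}(\gamma_t)\le D_{t+1}=\phi(\gamma_{t+1}).$$
Take $\gamma<\Gamma_\delta$. Either $\gamma<\gamma_0$, in which case $\phi(\gamma)>1$, or $\gamma_t\le\gamma<\gamma_{t+1}$ for some $t<T$. Both $M_{\mathcal C'}$ and $\phi$ are nonincreasing, so in either case
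$$\limsup M_{\mathcal C'}(\gamma)\le\phi(\gamma). \tag{6}$$

The subcode need not be linear, so we transfer (6) to $\mathcal C$. Let $P_{\mathbf v}$, $P_{\mathcal C}$, and $P_{\mathcal C'}$ be the laws of $\mathbf R$ under the indicated inputs. By linearity, the relative entropy $\mathrm{KL}(P_{\mathbf v}\|P_{\mathcal C})$ is the same for all $\mathbf v\in\mathcal C$. The mutual informations of the two codes therefore differ by
$$\mathrm{KL}(P_{\mathcal C'}\|P_{\mathcal C})\le\log(|\mathcal C|/|\mathcal C'|)=o(L).$$
By (1), for $0<\epsilon<\gamma\le\Gamma_\delta$,
$$M_{\mathcal C}(\gamma)\le\frac1\epsilon\int_{\gamma-\epsilon}^\gamma M_{\mathcal C}\le M_{\mathcal C'}(\gamma-\epsilon)+o(1).$$
Letting $L\to\infty$ and then $\epsilon\to0$ shows that $\limsup M_{\mathcal C}\le\phi$ on $(0,\Gamma_\delta]$.

Theorem 6 carries each of these constraints to all larger SNRs. Together with $M_{\mathcal C}\le m$, it gives
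$$\limsup M_{\mathcal C}(\gamma)\le m(\gamma)\,G(\min\{\gamma,\Gamma_\delta\})\qquad\text{for all }\gamma>0 .$$
Integrate this bound, using (1) and the dominating function $m$. The result is
$$R\le R^\star+\beta\, G(\Gamma_\delta)\log q\le R^\star+\frac{2\beta\delta\log q}{m(\Gamma)} .$$
This is a contradiction once $\delta$ is small enough, and the choice of $\delta$ does not depend on the codes, the denoisers, or $T$. ∎

### B. Achievability

Suppose that a Tanner graph has girth larger than $4N$. Then $N$ rounds of BP compute the exact posterior of each symbol on its computation tree. By translation symmetry, the mean square error is the same for every codeword. It is nonincreasing in $\gamma$ and at most $m(\gamma)$. The following lemma is proved in Appendix B.

**Lemma 8.** *For all $\gamma,\epsilon,\delta'>0$, there are a finite Tanner graph over $\mathbb F_q$ and an integer $N$ such that the design rate is at least $I(\gamma)-\epsilon$ nats per symbol, and the average MMSE on the $N$-round computation trees at SNR $\gamma$ is at most $\delta'$.*

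Every finite graph has finite covers of arbitrarily large girth. Covers preserve the design rate and the computation trees. We may therefore take the graphs in Lemma 8 to be arbitrarily long, with girth larger than $4N$.

*Proof of Theorem 3, part 1.* Fix a small $\epsilon>0$. By [21], there are bounded-degree binary parity-check matrices with at most $\epsilon L$ rows whose codes correct $\delta_0L$ errors in linear time, for some $\delta_0>0$. Such a matrix corrects as many symbol errors over $\mathbb F_q$, because each binary coordinate can be decoded separately. We reserve these checks for the final stage.

Choose a grid
$$1/(\sigma^2+\beta)=a_0<a_1<\dots<a_J=\Gamma$$
with mesh at most $\epsilon$, and note that $G(a_0)=1$. Split the sections into groups $j=0,\dots,J-1$. Up to rounding, group $j$ receives the fraction
$$(1-\epsilon)\big(G(a_j)-G(a_{j+1})\big)+\epsilon\,\mathbf 1\{j=0\}.$$
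Equip group $j$ with a graph from Lemma 8 for SNR $a_j$, using a common $N$ and a small $\delta'$. The outer code is defined by all these checks together with the reserved ones.

Integration by parts in (2) gives $R^\star=\beta\int I\,d(-G)$. Since $I'\le1/2$, the asymptotic rate is at least
$$(1-\epsilon)(R^\star-\beta\epsilon)-\beta\epsilon(1+\log q),$$
which exceeds $R$ for small $\epsilon$.

Let $\boldsymbol\eta_t$ perform $N$ rounds of BP on the group graphs, tuned to $\gamma_t=1/\tau_t^2\le\Gamma$. The entries of its Jacobian are $\gamma_t$ times conditional covariances, so they are bounded. Each row and each column has a bounded number of nonzero entries, so $\boldsymbol\eta_t$ is uniformly Lipschitz. As computed in [6], its divergence is $\gamma_t(L-\|\boldsymbol\eta_t\|^2)$. Hence Condition 1 holds.

State evolution does not depend on the codeword, and $D_t\le1$ ensures that $\gamma_t\ge a_0$. Groups with $a_j\le\gamma_t$ have error at most $\delta'$. The other groups occupy a fraction at most $(1-\epsilon)G(\gamma_t)+o(1)$. Since $mG\le\phi$ and $\phi(\gamma_t)=D_t$, we have
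$$
D_{t+1}\le(1-\epsilon)\,m(\gamma_t)G(\gamma_t)+\delta'+o(1)\le(1-\epsilon)D_t+\delta'+o(1). \tag{7}
$$
Consequently $\limsup D_T\le(1-\epsilon)^T+\delta'/\epsilon$. Choose $\delta'$ and $T$ to make this smaller than $\min\{\delta,\delta_0/2\}$, and apply Lemma 2.

A section whose largest entry is misplaced contributes at least $1/2$ to the squared error. With probability tending to one, hard decisions therefore leave at most $\delta_0L$ symbol errors. The reserved checks correct them. ∎

### C. Consequences

The curve-matching bound of [9], [10] is $\frac\beta2\int_0^\Gamma\min\{m,\phi\}$. Comparison with (2) shows that linear outer codes attain it **if and only if** $\min\{1,\phi/m\}$ is nonincreasing.

To compare with Shannon capacity, let the transmitter subtract the known vector $\mathbf A\mathbf 1/q$, which the receiver adds back. The power is then $P=\beta(1-1/q)=\beta m(0)$. Put
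$$\mathsf{snr}=P/\sigma^2,\qquad C=\tfrac12\log(1+\mathsf{snr}),\qquad x_0=\frac{\mathsf{snr}}{1+\mathsf{snr}} .$$
The *outer rate* is $R/(\beta\log q)$.

**Corollary 9.** *Fix $\mathsf{snr}>0$.*

1. *For all $q$ and $\beta$, we have $e^{-\mathsf{snr}/(2P)}C\le R^\star\le C$. Thus $R^\star\to C$ as $\beta\to\infty$, at every fixed field size.*

2. *If $q\to\infty$ and $\beta\log q\to\rho\in(0,\infty)$, then*
$$
R^\star\to\begin{cases}\rho,&2\rho\le x_0,\\[2pt]
\frac12\Big(1+\log\dfrac{2\rho}{x_0}-\dfrac{2\rho}{\mathsf{snr}}\Big),&x_0\le2\rho\le\mathsf{snr},\\[6pt]
C,&2\rho\ge\mathsf{snr}.\end{cases}
$$

3. *Among sequences $(q,\beta)$ with $R^\star\to C$, the largest limiting outer rate is $\log(1+\mathsf{snr})/\mathsf{snr}$.*

*Proof.* Direct integration gives $\frac\beta2\int_0^\Gamma\min\{m(0),\phi\}=C$. Also,
$$\frac{m(\Gamma)}{m(0)}\min\{m(0),\phi\}\le mG\le\min\{m(0),\phi\}.$$
The eigenvalues of $\boldsymbol\Sigma$ are at most $1/2$, so (4) gives $-m'\le m/2$. Since $\Gamma=\mathsf{snr}/P$, the first claim follows.

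As $q\to\infty$, the uncoded MMSE $m(2a\log q)$ tends to $1$ for $a<1$ and to $0$ for $a>1$ [2]. Substituting $x=\beta\gamma$ in (2) and using dominated convergence, we get
$$R^\star\to\frac12\int_0^{\min\{2\rho,\mathsf{snr}\}}\min\Big\{1,\frac1x-\frac1{\mathsf{snr}}\Big\}\,dx .$$
This is the second claim.

For the third claim, suppose first that $q$ stays bounded. Since $m$ is strictly decreasing, $R^\star\to C$ forces $\beta\to\infty$, and the outer rate vanishes. If instead $q\to\infty$, the second claim forces $\liminf\beta\log q\ge\mathsf{snr}/2$, and it shows that equality suffices. ∎

At $0.8$ bits per channel use, the operating point of [6], the outer rate in part 3 is about $0.55$. High-rate outer codes are nevertheless useful. Expanding part 2 at outer rate $1-\epsilon$ gives the limit
$$\tfrac12x_0\big(1+\sqrt{2x_0\epsilon}+O(\epsilon)\big).$$
Redundancy $\epsilon$ thus raises the rate by order $\sqrt\epsilon$ above the threshold $x_0/2$ of an uncoded flat SPARC.

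Finally, we show that the converse needs linearity.

**Proposition 10.** *Suppose that $\beta\gamma' m(\gamma')>1$ for some $\gamma'$. For all sufficiently small $\sigma$, there is a rate $R>R^\star$ at which nonlinear outer codes, with denoisers satisfying Condition 1, reach arbitrarily small error per section.*

*Proof.* Choose $\gamma''$ such that $m(\gamma)\le1/(4\beta\gamma)$ for all $\gamma\ge\gamma''$. For small $\alpha>0$, put $\bar\gamma=\alpha^{-1/2}$ and take $\sigma^2\le1/(2\bar\gamma)$. Then $\phi(\gamma)\ge1/(2\beta\gamma)$ on $(0,\bar\gamma]$.

Use the groups of Section IV-B with $\epsilon=8\beta\gamma''\alpha$. Those with $a_j\le\gamma'$ occupy a fraction at least $\theta=1-1/(\beta\gamma'm(\gamma'))>0$. In these groups, use a superposition code [22] for $V=V_1+V_2$. Here $V_1$ is uniform, and $V_2$ independently equals $1$ with probability $\alpha$ and $0$ otherwise.

Let $I_\alpha(\gamma)$ be the information that an observation at SNR $\gamma$ carries about $V_2$, given $V_1$. The first layer can be decoded at SNR $a_j$ with rate approaching $I(a_j)-I_\alpha(a_j)$. The second can be decoded at SNR $\bar\gamma$ with rate approaching $I_\alpha(\bar\gamma)$. The I-MMSE relation gives $I_\alpha(a_j)\le\alpha\gamma'$, and Fano's inequality gives $I_\alpha(\bar\gamma)\ge\alpha\log(1/\alpha)-o(\alpha)$. The overall rate is therefore at least
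$$R^\star+\beta\theta\alpha\log(1/\alpha)-O(\alpha),$$
uniformly in $\sigma$. This exceeds $R^\star$ for small $\alpha$.

In every group, use independent copies of a long but fixed block code, and denoise each block by its conditional mean. Condition 1 holds, and $D_t(\mathbf s)$ concentrates by the law of large numbers. Up to an arbitrarily small term, the second layer adds at most $2\alpha$ to the error below $\bar\gamma$, and nothing above it. For $\gamma\le\gamma''$ we have $2\alpha\le\epsilon\phi(\gamma)/2$. For $\gamma''\le\gamma\le\bar\gamma$ the whole error is at most $m(\gamma)\le\phi(\gamma)/2$. Thus $D_{t+1}\le(1-\epsilon/2)D_t+\delta'+o(1)$, with $\delta'$ arbitrarily small. ∎

## V. Conclusion

The largest rate of an SR-LDPC code under AMP decoding is the integral (2). It is attained by LDPC codes whose decoding thresholds are distributed according to $G$, together with the sub-girth BP denoiser. No other linear outer code and no other denoiser satisfying Condition 1 does better, because the MMSE of a linear code decays at least as fast, in relative terms, as the uncoded MMSE.

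These results concern long blocks and a number of AMP iterations that does not grow with the block length. The converse does not apply to maximum-likelihood decoding. The outer graphs in our construction are spatially coupled and have large degrees, and it remains to be seen how closely short codes of small degree can follow the profile $G$.

## Appendix A: The Uniform Prior Is Extremal

This appendix proves Proposition 4. We write both expectations as integrals over a single real variable, and then compare a general prior with the uniform one through an integration by parts. Three lemmas prepare the comparison.

For $t\ge0$ and a standard Gaussian $Z$, let
$$W=e^{\sqrt tZ-t/2},\qquad F_t(u)=\mathbb E\exp(-e^uW),\qquad\lambda_t=-(\log F_t)' .$$
Primes denote derivatives in $u$. These functions are smooth in $(t,u)$ up to $t=0$, where $\lambda_0(u)=e^u$. Weighting the law of $W$ by $W$ shifts $\log W$ by $t$. Hence $-F_t'(u)=e^uF_t(u+t)$, which gives
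$$
0<\lambda_t(u)\le e^u,\qquad\frac{\lambda_t'(u)}{\lambda_t(u)}=1+\lambda_t(u)-\lambda_t(u+t). \tag{8}
$$

For $t>0$, let $\mathbb P_u$ be the law on $\omega\in\mathbb R$ with density proportional to
$$\exp\Big(-\frac{(\omega-u+t/2)^2}{2t}-e^\omega\Big).$$
This is an exponential family with natural parameter $u/t$. Differentiation gives
$$
\lambda_t=\mathbb E_ue^\omega,\qquad
\lambda_t'=\frac{\operatorname{Cov}_u(e^\omega,\omega)}t=\frac1t-\frac{\operatorname{Var}_u\omega}{t^2}. \tag{9}
$$
In particular, $0<\lambda_t'\le1/t$.

**Lemma 11.** *The function $\lambda_t'$ is nondecreasing and log-concave.*

*Proof.* Let $f$ and $c$ be the density and the mean of $\mathbb P_u$. On $x\ge0$, the function $\log[f(c+x)/f(c-x)]$ equals a multiple of $x$ minus $2e^c\sinh x$. It is concave and vanishes at zero. So $d(x)=f(c+x)-f(c-x)$ is nonnegative up to some $x_1$ and nonpositive afterwards. Since $\int_0^\infty x\,d(x)\,dx=0$, the third central moment satisfies
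$$\kappa_3=\int_0^\infty x(x^2-x_1^2)\,d(x)\,dx\le0 .$$
By (9), $\lambda_t''=-\kappa_3/t^3\ge0$.

It now follows from (8) that $\varrho_t=\lambda_t'/\lambda_t$ is nonincreasing and at most one. Thus $\lambda_t''=\lambda_t'\varrho_t+\lambda_t\varrho_t'\le\lambda_t'$. The function $\chi_t=\lambda_t''/\lambda_t'$ therefore takes values in $[0,1]$. It remains to show that it is nonincreasing.

The heat equation $\partial_tF=\frac12(F''-F')$ gives, for $v=\lambda'$,
$$\partial_tv=\tfrac12v''-(\lambda+\tfrac12)v'-v^2 .$$
Dividing by $v$ and differentiating in $u$, we obtain
$$\partial_t\chi=\tfrac12\chi''+(\chi-\lambda-\tfrac12)\chi'-2\lambda'\chi,\qquad\chi_0=1 .$$
For $0\le r\le t$, consider the diffusion
$$dX_r=(\chi_{t-r}-\lambda_{t-r}-\tfrac12)(X_r)\,dr+dB_r,\qquad X_0=u .$$
Its drift at $x$ is smooth and lies between $-e^x-\frac12$ and $\frac12$, so it does not explode. Since $\chi$ is bounded, Itô's formula gives
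$$\chi_t(u)=\mathbb E\exp\Big(-2\int_0^t\lambda_{t-r}'(X_r)\,dr\Big).$$
Solutions driven by the same Brownian motion are ordered by their starting points, and each $\lambda'_{t-r}$ is nondecreasing. Hence $\chi_t$ is nonincreasing. ∎

**Lemma 12.** *Let $\lambda_z>0$ for $z\in\mathbb F_q$. Draw an ordered pair $g\ne h$ with probability proportional to $\lambda_g\lambda_h$, and write $\langle\cdot\rangle$ for the average. If $f_z$ and $\tilde f_z$ are nondecreasing functions of $\lambda_z$, then*

1. $\operatorname{Cov}(f_g,\tilde f_h)\le0$;
2. $\operatorname{Cov}(f_g,\tilde f_g+\tilde f_h)\ge0$;
3. $\big\langle\sum_{z\ne g,h}\lambda_z\big\rangle\le(q-2)\big/\langle1/\lambda_g\rangle$.

*Proof.* Let $e_1,e_2,e_3$ be the elementary symmetric polynomials of the weights. Rescale so that $e_1=1$.

For the first claim, it suffices to consider indicators of upper level sets. These sets are nested, and the pair is exchangeable. We must therefore show that
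$$\Pr(g\in A,\,h\in B)\ge\Pr(g\in A)\Pr(h\in B)$$
when $A$ is an upper level set and $B$ is disjoint from it. The left side is $\lambda(A)\lambda(B)/(2e_2)$, where $\lambda(\cdot)$ denotes total weight. The marginal probability of $z$ is $\lambda_z(1-\lambda_z)/(2e_2)$, so $\Pr(h\in B)\le\lambda(B)/(2e_2)$. The factor $1-\lambda_z$ is smallest on $A$, so $\Pr(g\in A)\le\lambda(A)$. This proves the claim.

For the second claim, let $J_z$ indicate that $z\in\{g,h\}$. For $z\ne z'$ we have $\operatorname{Cov}(J_z,J_{z'})\le0$, because $e_2\le(1-\lambda_z)(1-\lambda_{z'})$. Using exchangeability and $\sum_zJ_z=2$, we find
$$\operatorname{Cov}(f_g,\tilde f_g+\tilde f_h)=-\tfrac14\sum_{z\ne z'}\operatorname{Cov}(J_z,J_{z'})(f_z-f_{z'})(\tilde f_z-\tilde f_{z'})\ge0 .$$

In the third claim, the two averages are $3e_3/e_2$ and $(q-1)e_1/(2e_2)$. The assertion is Newton's inequality $3(q-1)e_1e_3\le2(q-2)e_2^2$. ∎

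From now on, set $t=\gamma$ and drop the subscript. Define
$$b(u)=\lambda(u+\gamma),\qquad k=b+b',\qquad\Omega_0(u)=e^{-u}\lambda(u)^2F(u)^q .$$
The weight $\Omega_0$ decays exponentially at both ends, since $\lambda\le e^u$ and $\lambda$ grows at most linearly. By (8),
$$U:=-\Omega_0'/\Omega_0=2b+(q-2)\lambda-1 .$$
Let $\bar k=\int\Omega_0k\big/\int\Omega_0$, and put
$$\psi(u)=\frac1{\Omega_0(u)}\int_u^\infty\Omega_0\,(k-\bar k),\qquad\text{so that}\qquad\psi'-U\psi=\bar k-k . \tag{10}$$

**Lemma 13.** *The function $\psi$ is nonnegative, nonincreasing, and bounded.*

*Proof.* Since $k$ is increasing and has mean $\bar k$, we have $\psi\ge0$. The function $U$ is strictly increasing, and
$$\frac{k'}{U'}=\frac{1+b''/b'}{2+(q-2)\lambda'/b'} .$$
By Lemma 11, the numerator is positive and nonincreasing, while the denominator is nondecreasing. Thus $k$ is a concave function of $U$.

Fix $u_0$, and let $H=k-\bar k-\psi(u_0)U$. The integral of $\Omega_0H$ vanishes over $(u_0,\infty)$ and over $(-\infty,u_0)$. Hence $H$ has a zero on each side of $u_0$. Concavity in $U$ gives $H(u_0)\ge0$, and (10) gives $\psi'(u_0)=-H(u_0)\le0$.

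For sufficiently negative $u$ we have $U\le-1/2$ on $(-\infty,u]$. There, $\psi(u)\le\bar k\int_{-\infty}^u\Omega_0/\Omega_0(u)\le2\bar k$. Monotonicity extends this bound to all $u$. ∎

*Proof of Proposition 4.* We proceed in four steps.

*Step 1: Reduction to one variable.* Under the reference law $\mathbf Y=\sqrt\gamma\,\boldsymbol\zeta$, the variables $W_z=e^{Y_z-\gamma/2}$ are independent copies of $W$. The true law of $\mathbf Y$ has relative density $\Lambda=\sum_zp_zW_z$, and $\pi_z=p_zW_z/\Lambda$. For $x\in\mathbb R$, put
$$u_z=x+\log p_z,\qquad\xi_z=e^{u_z}W_z,\qquad\omega_z=\log\xi_z .$$
Then $\log(\pi_g/\pi_h)=\omega_g-\omega_h$, and
$$\Lambda\,\pi_g^{\,i}\pi_h=\int_{\mathbb R}e^{-x}\,\xi_g^{\,i}\,\xi_h\,e^{-\sum_z\xi_z}\,dx\qquad(i=1,2).$$
Define
$$\Omega(x)=e^{-x}\prod_zF(u_z)\sum_{g\ne h}\lambda(u_g)\lambda(u_h).$$
Taking expectations under the reference law yields
$$
\mathbb E_{\mathbf p}[1-\|\boldsymbol\pi\|^2]=\int\Omega\,dx,\qquad
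\mathbb E_{\mathbf p}Q=\int\Omega\,\big\langle\xi_g(\gamma+\omega_g-\omega_h)\big\rangle\,dx . \tag{11}
$$
In the bracket, the pair $(g,h)$ is drawn as in Lemma 12 with weights $\lambda(u_z)$. Given the pair, $\omega_g$ and $\omega_h$ are independent, with laws $\mathbb P_{u_g+\gamma}$ and $\mathbb P_{u_h+\gamma}$.

Define $u^*=u^*(x)$ by
$$b(u^*)=\langle b(u_g)\rangle=\langle\xi_g\rangle. \tag{12}$$

*Step 2: A bound on the integrand.* By exchangeability,
$$\big\langle\xi_g(\gamma+\omega_g-\omega_h)\big\rangle=\gamma b(u^*)+\operatorname{Cov}(\xi_g,\omega_g)-\operatorname{Cov}(\xi_g,\omega_h).$$
The means of $e^\omega$ and $\omega$ under $\mathbb P_u$ both increase with $u$. Conditional independence and part 1 of Lemma 12 therefore give $\operatorname{Cov}(\xi_g,\omega_h)\le0$.

For the other covariance we use a two-crossings argument, as in [23]. Assume that $\mathbf p$ is not uniform, so that $u^*$ lies strictly between the extreme values of $u_z$. The density of $\omega_g$ relative to $\mathbb P_{u^*+\gamma}$ is a positive combination of the functions $e^{(u_z-u^*)\omega/\gamma}$. It is convex and diverges at both ends. It is thus below one on a bounded interval and at least one outside it.

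The function $f(\xi)=(\xi-b(u^*))\log\xi$ is convex in $\xi=e^\omega$. Subtract the affine function of $\xi$ that agrees with $f$ at the two ends of the interval. The difference has the same sign as the relative density minus one. By (12), affine functions of $\xi$ have the same mean under both laws. Hence, by (9),
$$\operatorname{Cov}(\xi_g,\omega_g)=\langle f(\xi_g)\rangle\ge\mathbb E_{u^*+\gamma}f(e^\omega)=\gamma b'(u^*).$$
We conclude that
$$\mathbb E_{\mathbf p}Q\ge\gamma\int\Omega\,k(u^*)\,dx . \tag{13}$$

For the uniform prior, every $u_z$ equals $u^*=x-\log q$, and (13) is an equality. Moreover, $\Omega(x)$ is then a constant multiple of $\Omega_0(u^*)$. The ratio in Proposition 4 thus equals $\gamma\bar k$ at the uniform prior.

*Step 3: Two differential inequalities.* Differentiate (12) in $x$. With $\varrho=\lambda'/\lambda$, this gives
$$b'(u^*)\frac{du^*}{dx}=\langle b'(u_g)\rangle+\operatorname{Cov}\big(b(u_g),\varrho(u_g)+\varrho(u_h)\big).$$
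Since $\varrho$ is nonincreasing, the covariance is nonpositive by part 2 of Lemma 12. By Lemma 11, $b''/b'$ is nonincreasing, so $b'$ is a concave function of $b$. Jensen's inequality then gives $\langle b'(u_g)\rangle\le b'(u^*)$. Therefore
$$du^*/dx\le1. \tag{14}$$

Next, (8) gives
$$-\frac{\Omega'}{\Omega}=2b(u^*)-1+\Big\langle\sum_{z\ne g,h}\lambda(u_z)\Big\rangle .$$
Convexity of $b$ implies $u^*\ge\langle u_g\rangle$. The function $\lambda$ is increasing and log-concave, so $1/\lambda$ is decreasing and convex. Thus $1/\lambda(u^*)\le\langle1/\lambda(u_g)\rangle$. Part 3 of Lemma 12 now yields
$$-\Omega'/\Omega\le U(u^*). \tag{15}$$

*Step 4: Integration.* Lemma 13, together with (14), (15), and (10), shows that
$$\frac d{dx}\big[\Omega\,\psi(u^*)\big]\ \ge\ \Omega\big[\psi'(u^*)-U(u^*)\psi(u^*)\big]=\Omega\big[\bar k-k(u^*)\big].$$
The left side integrates to zero, because $\psi$ is bounded and $\Omega$ vanishes at both ends. Hence $\int\Omega\,k(u^*)\ge\bar k\int\Omega$. By (11) and (13),
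$$\mathbb E_{\mathbf p}Q\ge\gamma\bar k\;\mathbb E_{\mathbf p}[1-\|\boldsymbol\pi\|^2],$$
and the uniform prior attains equality. ∎

## Appendix B: Non-Binary LDPC Codes Approach Capacity

We prove Lemma 8 by the shift argument for spatially coupled codes [16], [17], using unit edge labels.

Represent a channel with uniform input in $\mathbb F_q$ by the law of its posterior vector, and let $H$ denote its conditional entropy. Let $\mathsf c$ be the channel seen by one section, so that $H(\mathsf c)=\log q-I(\gamma)$. Its law is invariant under the affine maps of $\mathbb F_q$.

Write $\circledast$ and $\boxplus$ for the variable-node and check-node operations. They are bilinear and weakly continuous, and they preserve affine invariance and degradation. Sequences that are monotone under degradation converge. These standard facts are developed for $\mathbb F_q$ in [18, Sec. IV]. We extend $H$ linearly to signed measures. The chain rule and translation invariance give
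$$H(\mathsf a\circledast\mathsf b)+H(\mathsf a\boxplus\mathsf b)=H(\mathsf a)+H(\mathsf b). \tag{16}$$

We need two estimates. First, let $\nu(\mathsf a)$ be the mean squared Walsh coefficient of the posterior at a nontrivial character. Affine invariance makes it the same for all such characters, and it is multiplicative under $\boxplus$. By Parseval's identity, the MMSE of $\mathsf a$ is $(1-1/q)(1-\nu(\mathsf a))$. Bounding relative entropy by the chi-square divergence gives
$$H(\mathsf a^{\boxplus i})\ge\log q-q\,\nu(\mathsf a)^i . \tag{17}$$

Second, suppose that $\mathsf a$ is degraded with respect to $\mathsf a'$, and that $\mathsf d=\mathsf a-\mathsf a'$ is $1/w$ times a difference of two channels. Let $*$ be either operation, and let $\mathsf b$ be any channel. Degradation and (16) give $0\le H(\mathsf b*\mathsf d)\le H(\mathsf d)$. Consequently $|H(\mathsf b*\mathsf d*\mathsf d)|\le H(\mathsf d)/w$. Telescoping the difference of powers twice, we get
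$$
\Big|H\big(\mathsf b*(\mathsf a^{*i}-\mathsf a'^{*i})\big)-i\,H\big(\mathsf b*\mathsf a^{*(i-1)}*\mathsf d\big)\Big|\le\binom i2\frac{H(\mathsf d)}w . \tag{18}
$$

*Proof of Lemma 8.* We may assume that $\epsilon<I(\gamma)$ and $\delta'<1$. By fixing their ratio and taking them large, choose degrees $d_v$ and $d_c$ such that
$$
\frac\epsilon4<\frac{d_v}{d_c}\log q-H(\mathsf c)<\frac\epsilon2,\qquad d_v\,q\,(1-\delta')^{d_c-1}<\frac\epsilon8 . \tag{19}
$$

Consider one-sided coupled density evolution with width $w$. The channel $\mathsf x_j$ is perfect for $j\le0$, and the updates are
$$
\bar{\mathsf x}_j=\frac1w\sum_{i=0}^{w-1}\mathsf x_{j-i},\quad
\mathsf y_j=\bar{\mathsf x}_j^{\boxplus(d_c-1)},\quad
\bar{\mathsf y}_j=\frac1w\sum_{i=0}^{w-1}\mathsf y_{j+i},\quad
\mathsf x_j=\mathsf c\circledast\bar{\mathsf y}_j^{\circledast(d_v-1)}\ \ (j\ge1).
$$
Start from $\mathsf x_j=\mathsf c$ for $j\ge1$. The iterates improve with time and degrade with $j$. They converge to a fixed point, which we also denote by $(\mathsf x_j)$. This fixed point has a limit $\mathsf x_\infty$ as $j\to\infty$.

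Write $\Delta$ for the backward difference in $j$. Estimate (18) applies to consecutive terms of $(\bar{\mathsf x}_j)$ and of $(\bar{\mathsf y}_j)$. The entropy increments of each sequence sum to at most $\log q$. The errors in (18) therefore sum to $O(1/w)$, with a constant that depends only on $q$ and the degrees. On the variable side,
$$
H(\mathsf c)\ge\sum_j\Delta H\big(\mathsf c\circledast\bar{\mathsf y}_j^{\circledast d_v}\big)
\ge d_v\sum_jH(\mathsf x_j\circledast\Delta\bar{\mathsf y}_j)-O(1/w).
$$
Here (18) handles $j\ge1$. For $j\le0$, the terms of the first sum are nonnegative and those of the second vanish.

Rearranging the nonnegative terms of the last sum and applying (16), we find
$$
\sum_jH(\mathsf x_j\circledast\Delta\bar{\mathsf y}_j)=\sum_jH(\bar{\mathsf x}_j\circledast\Delta\mathsf y_j)
=H\big(\mathsf x_\infty^{\boxplus(d_c-1)}\big)-\sum_jH(\bar{\mathsf x}_j\boxplus\Delta\mathsf y_j).
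$$
On the check side, apply (18) with exponents $d_c-1$ and $d_c$. This gives
$$\sum_jH(\bar{\mathsf x}_j\boxplus\Delta\mathsf y_j)=\frac{d_c-1}{d_c}H\big(\mathsf x_\infty^{\boxplus d_c}\big)+O(1/w).$$
Combining these three displays with (17) and $H\le\log q$, we obtain
$$H(\mathsf c)\ge\frac{d_v}{d_c}\log q-d_v\,q\,\nu(\mathsf x_\infty)^{d_c-1}-O(1/w).$$
For large $w$, this inequality and (19) force $\nu(\mathsf x_\infty)>1-\delta'$. The MMSE of $\mathsf x_\infty$, and hence that of every $\mathsf x_j$, is then strictly below $\delta'$.

Finally, terminate the chain after $J$ positions. This only improves the messages. The design rate in nats per symbol is at least $\big(1-\frac{d_v}{d_c}\frac{J+w}J\big)\log q$, which exceeds $I(\gamma)-\epsilon$ for large $J$ by (19). After a finite number $N$ of rounds, the MMSE is below $\delta'$ at all $J$ positions. As the number of nodes per position grows, the computation trees of a random graph from the coupled ensemble converge in law to those described by density evolution [16], [18]. Some finite graph in the ensemble therefore has average tree MMSE at most $\delta'$. ∎
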